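# Two values or three: the computational cost of ℓ₁-bounded Gaussian regression mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso estimates a mixture of $K$ Gaussian regressions without any assumption on the Gram matrix, but it solves a non-convex problem. We ask which designs allow such a mixture to be estimated at a reasonable cost. We consider well-specified mixtures with $\ell_1$-bounded coefficients and $p$ bounded random covariates. The law of the covariates is unknown and may be dependent, but satisfies a three-point condition: roughly, each covariate can take three separated values whatever the others are. For every integer $1\le L\le\log_2(2K)$, we reach Kullback–Leibler risk $\varepsilon$ from $Q^{O(L)}\ln(2p)$ observations in time $p^2\ln(2p)\,Q^{O(L^2K^{1/L})}$. Here $Q$ is proportional to $K/\varepsilon$, to the signal-to-noise ratio and to two design constants. For statistical query procedures, we show that this trade-off has the right form under independent ternary covariates, and that independent binary covariates have complexity $\exp(\Omega(K^{1/3}))$. If noisy parities cannot be detected in quasi-polynomial time, a dichotomy follows. For bounded non-constant i.i.d. covariates, quasi-polynomial estimation is possible if and only if they take at least three values.

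**Mathematics Subject Classification.** 62G08, 62H30, 68Q32.

**Keywords and phrases.** Mixture of Gaussian regressions, Lasso, discrete covariates, computational trade-offs, statistical queries.

## 1. Introduction

Many high-dimensional data sets pool several sub-populations, each with its own relation between a response $Y$ and covariates $X\in\mathbb R^p$. Finite mixtures of Gaussian regressions are the usual model for them. Städler *et al.* [23] proposed fitting this model by $\ell_1$-penalized maximum likelihood, and analyzed the estimator under eigenvalue and margin conditions. Meynet [19], building on [18], showed that these conditions are unnecessary if one accepts a slow rate. For a mixture with $K$ components and bounded parameters, her $\ell_1$-oracle inequality gives a risk of order

$$(\ln n)^2\sqrt{\frac{\ln(2p+1)}{n}},\tag{1.1}$$

up to a factor polynomial in $K$, in the $\ell_1$-norm of the coefficients and in the bounds on the parameters. Multivariate responses and mixtures of experts are treated in [10, 21].

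For a single regression, a bound like (1.1) comes with an algorithm, because the Lasso is convex. For a mixture, it concerns the global optimum of a non-convex criterion. It therefore leaves open whether assumptions on the design have really been removed, or only moved from the statistical problem to the computational one.

The fastest known algorithms for many components assume Gaussian covariates. Their dependence on $K$ was lowered from exponential [17] to subexponential [8] and then to quasi-polynomial [11]. After [12], Cao, Qi and Wang [7] obtained polynomial time for standard Gaussian covariates, a common variance and no intercepts. Covariates in applications are often discrete, however: indicators take two values and genotypes take three. The known lower bounds for sparse two-component mixtures [3, 5] show a quadratic loss in sample size. They do not decide whether $K$ must appear in an exponent.

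In this paper we show that the cost depends on a feature of the design that the Gram matrix does not see.

- If the covariates are bounded and each has three values available given the others, the mixture can be estimated in quasi-polynomial time (Theorem 3.1). The design may be unknown and dependent. For fixed design constants, the sample size is logarithmic in $p$ and the time is nearly quadratic in $p$. We need no separation between components and no lower bound on the proportions.
- With independent binary covariates, statistical query procedures have complexity $\exp(\Omega(K^{1/3}))$, and any accurate estimator solves the learning with errors problem (Theorem 3.2). All parameters of the hard mixtures are polynomially bounded, so they lie in the range covered by (1.1).
- With independent covariates in $\{-1,0,1\}$, statistical query procedures cannot improve the form of the trade-off in Theorem 3.1 (Theorem 3.3).

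The plan of our algorithm is due to Diakonikolas and Kane [11]. One estimates a moment matrix of rank at most $K$, covers the parameters compatible with it, and fits the proportions by convex optimization. The exponent $L^2K^{1/L}$ also appears in their work. Their covering theorem uses all moments of order $2L$ of the slopes, which Hermite polynomials provide under a Gaussian design. With three-valued covariates, polynomial regression identifies only the moments of degree at most two in each coordinate. Our main tool is a covering theorem that uses only these (Proposition 4.1). The binary lower bound rests on a second construction, by which a mixture of affine regressions on $\{0,1\}^p$ performs exact arithmetic modulo $q$ (Proposition 4.2).

Section 2 sets out the framework, and Section 3 states and discusses the results. Section 4 proves them from the two propositions. The lemmas are proved in Section 5.

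## 2. Notations and framework

### 2.1. The models

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X\in[-1,1]^p$ has law $P$ and

$$Y=b_Z+\mu_Z^TX+\sigma_Z\,\xi .$$

The variables $X$, $Z$ and $\xi$ are independent, $\xi$ is standard Gaussian, and $\mathbb P(Z=k)=\pi_k$. We write $s_0(\cdot|x)$ for the conditional density of $Y$.

For $R\ge1$, let $S(K,R)$ be the set of such densities with at most $K$ components and

$$|b_k|+\|\mu_k\|_1\le R,\qquad 1\le\sigma_k\le R .$$

The lower bound on $\sigma_k$ fixes the unit of $Y$, so $R$ is a signal-to-noise ratio. Let $S^+(K)$ be the subset of $S(K,K)$ on which all $\sigma_k=1$ and all $\pi_k\ge1/(4K)$.

The letter $C$ denotes absolute constants that may change from line to line.

### 2.2. Assumptions on the design

In statements about the law $P$, we write $X_j$ for the $j$th coordinate of $X$ and $X_{-j}$ for the others. We say that $P$ satisfies the **three-point condition** with constant $\gamma\in(0,1]$ if, for every $j$, there is a non-negative measure $\nu_j$ on $[-1,1]$ such that

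$$\mathbb P(X_j\in\cdot\,|X_{-j})\ge\nu_j\ \text{ a.s.},\qquad \inf_{u,v\in\mathbb R}\int(t^2-ut-v)^2\,d\nu_j(t)\ge\gamma .\tag{2.1}$$

Here are three examples.

1. The coordinates are i.i.d. and their law has at least three support points. Then $\gamma>0$ depends only on that law.
2. Each of the values $-1,0,1$ has conditional probability at least $\eta$ given the other coordinates. Then $\gamma=2\eta/3$.
3. Starting from any design, each entry is independently replaced, with probability $\eta$, by a uniform element of $\{-1,0,1\}$. Then $\gamma=2\eta/9$.

We also fix $\Lambda\ge1$ such that $\operatorname{Var}(u^TX)\le\Lambda\|u\|_2^2$ for all $u$. One may take $\Lambda=1$ for independent coordinates, and $\Lambda=p$ in all cases.

### 2.3. Loss and cost of an estimator

We use the loss of [19] and its population version:

$$\mathrm{KL}_n(s_0,s)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(s_0(\cdot|X_i),s(\cdot|X_i)\big),\qquad \mathrm{KL}_P(s_0,s)=\int\mathrm{KL}\big(s_0(\cdot|x),s(\cdot|x)\big)\,dP(x).$$

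An estimator may return any conditional density. Its running time includes the time needed to draw once from that density at a given $x$.

Time counts operations on real numbers, elementary functions and random draws. An eigendecomposition or a linear program is charged a cost polynomial in its dimensions. Hardness assumptions refer to the same model of computation.

A *statistical query* (SQ) procedure with tolerance $\tau$ [15] does not see the sample. It adaptively submits functions $\varphi$ with $|\varphi|\le1$ and receives numbers within $\tau$ of $\mathbb E\varphi(X,Y)$. Thus $\tau^{-2}$ plays the role of a sample size. We call the procedure *accurate* on a class if, for every $s_0$ in the class and every admissible way of answering, its output satisfies $\mathrm{KL}_P\le1/100$ with probability at least $1/2$.

Let $\chi$ be a probability on $\mathbb Z_q$. In the *learning with errors* problem $\mathrm{LWE}(N,q,\chi)$ [22], one receives independent pairs $(a,r)$ with $a$ uniform on $\mathbb Z_q^N$. There are two cases:

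- $r$ is uniform and independent of $a$;
- $r=c^Ta+e$ for a fixed unknown $c\in\mathbb Z_q^N$ and an independent $e\sim\chi$.

A test has *advantage* $\eta$ if, for every $c$, its acceptance probability in the second case exceeds that in the first by at least $\eta$. The case $q=2$, $\chi(1)=1/4$ is the *noisy parity* problem. We put $\widehat\chi=\sum_e\chi(e)\,\mathrm e^{2\pi\mathrm ie/q}$.

## 3. The cost of estimating a regression mixture

### 3.1. An estimator under the three-point condition

**Theorem 3.1.** *Let $\varepsilon\in(0,1]$, let $L$ be an integer with $1\le L\le\log_2(2K)$, and put*

$$Q=\frac{2KR\Lambda}{\gamma\varepsilon}.$$

*For every $n\ge Q^{CL}\ln(2p)$ there is an estimator $\widehat s$, computed from the sample and $(K,R,\Lambda,\gamma,\varepsilon,L)$ in time at most*

$$p^2\ln(2p)\,Q^{CL^2K^{1/L}},$$

*with the following property. For every design satisfying the assumptions of Section 2.2 and every $s_0\in S(K,R)$,*

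$$\mathbb E\,[\mathrm{KL}_n(s_0,\widehat s)]\le\varepsilon\qquad\text{and}\qquad\mathbb E\,[\mathrm{KL}_P(s_0,\widehat s)]\le\varepsilon .$$

A fixed $L$ gives a sample size polynomial in $Q$. The choice $L=\lfloor\log_2(2K)\rfloor$ gives $Q^{C\ln(2K)}\ln(2p)$ observations and time $p^2\ln(2p)\,Q^{C\ln^2(2K)}$. In both cases the power of $p$ does not depend on $K$.

The estimator is not the penalized likelihood estimator of [19, 23]. It begins with two convex Lasso regressions, of $Y^2$ and of $Y^{2L}$, and returns a mixture that may have more than $K$ components. It needs more observations than (1.1). Theorem 3.3 gives evidence that some such loss is unavoidable.

### 3.2. Lower bounds

**Theorem 3.2.** *Let the coordinates of $X$ be independent Bernoulli variables with parameter $\rho\in(0,1)$. There are positive constants $c_\rho$ and $C_\rho$ such that the following hold.*

*(a) Let $D\le p$ be a positive integer and $K\ge2\cdot10^5D^3$. Consider an SQ procedure that is accurate on $S^+(K)$.*

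- *If $D\ge C_\rho$ and the tolerance is $\mathrm e^{-c_\rho D}$, it makes at least $\mathrm e^{c_\rho D}$ queries.*
- *If $\rho=1/2$, $\binom pD\ge8$ and the tolerance is $\binom pD^{-1/3}$, it makes at least $\frac1{16}\binom pD^{1/3}-1$ queries.*

*(b) For all $N\ge1$ and $q\ge2$ there are $p,K\le C_\rho(Nq)^C$ with the following property. Suppose that an estimator uses $n\le2^N$ observations and time $t$, and satisfies $\mathbb E[\mathrm{KL}_n]\le1/100$ on $S^+(K)$. Then, whenever $|\widehat\chi|\ge1/2$, the problem $\mathrm{LWE}(N,q,\chi)$ has a test with advantage $1/200$ and running time at most $t+C_\rho\, n(Nq)^C$.*

These designs have a covariance matrix proportional to the identity. No eigenvalue condition can therefore replace (2.1) in Theorem 3.1, unless LWE is easy. For $\rho=1/2$ and fixed large $K$, part (a) gives complexity $p^{\Omega(K^{1/3})}$, against time $O(p^2\ln p)$ under the three-point condition. We do not claim that the exponent $1/3$ is optimal.

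**Theorem 3.3.** *Let the coordinates of $X$ be i.i.d. with a law $\nu$ whose support is $\{-1,0,1\}$. Let $K$ exceed a constant depending on $\nu$, let $p\ge K^{1/4}$, and let $L$ be an integer with $1\le L\le\ln K/(16\ln\ln K)$. Every SQ procedure with tolerance $K^{-L/5}$ that is accurate on $S(K,K)$ makes at least $\exp(K^{1/(4L)}/10)$ queries.*

Both Theorem 3.1 and Theorem 3.3 thus pair a sample size $K^{\Theta(L)}$ with a cost $\exp(K^{\Theta(1/L)})$ in this range of $L$, though their constants differ. The largest $L$ gives SQ complexity $K^{\Omega(\ln K/\ln\ln K)}$, which is not polynomial.

Theorems 3.1 and 3.2 classify all bounded i.i.d. designs.

**Corollary 3.4.** *Assume that no test for noisy parity has advantage $1/200$ and running time $\exp((\ln N)^{O(1)})$. Let the coordinates of $X$ be i.i.d. with a fixed law $\nu$ on $[-1,1]$ that is not a point mass. The following are equivalent.*

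1. *For all $p,K,R,\varepsilon$, one can achieve $\mathbb E[\mathrm{KL}_n]\le\varepsilon$ on $S(K,R)$ with sample size and time quasi-polynomial in $pKR/\varepsilon$.*
2. *The support of $\nu$ has at least three points.*

## 4. Proofs of the theorems

### 4.1. Statement of two propositions

For a finite set $I$, let $E_d(I)$ be the Euclidean space whose coordinates are indexed by the $d$-element subsets of $I$. For $\theta\in\mathbb R^I$, put

$$v_d(\theta)=\Big(\prod_{j\in A}\theta_j\Big)_{A\subset I,\ |A|=d}\in E_d(I).$$

Thus $v_0(\theta)=1$, and $\|v_d(\theta)\|_2\le1$ when $\|\theta\|_1\le1$.

**Proposition 4.1.** *Let $L\ge1$ and $m\ge2$ be integers, let $\zeta\in(0,1]$, and put $\delta=\frac12\big(\zeta/(12m^4)\big)^L$. Let $U\subset E_L(I)$ be a subspace with $\dim U<m^L$. In time $((|I|+1)/\delta)^{CmL}$ one can compute a list $\mathcal L\subset[-1,1]^I$ such that*

$$\|\theta\|_1\le1\ \text{ and }\ \operatorname{dist}(v_L(\theta),U)\le\delta\quad\Longrightarrow\quad\min_{u\in\mathcal L}\|u-\theta\|_\infty\le\zeta .$$

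**Proposition 4.2.** *Let $q\ge2$ and $D\ge1$ be integers. Put $B=1080\,qD^2$ and $K_0=6B(2D+1)$, and let $u$ be the uniform law on $J=\{-3B,\dots,3B-1\}$. There is a probability $h$ on $J$, uniform modulo $q$ and computable in time polynomial in $qD$, with the following property.*

*Let $c\in\{0,1,2,\dots\}^p$ satisfy $\|c\|_1\le D$, and let $\chi$ be a probability on $\mathbb Z_q$. There are affine maps $\ell_1,\dots,\ell_{K_0}:\{0,1\}^p\to J$ and weights $\pi_k\ge1/(4K_0)$ summing to one such that*

$$\sum_k\pi_k\mathbf 1\{\ell_k(x)=y\}=\frac12u(y)+\frac q2\,h(y)\,\chi(y-c^Tx)\qquad\text{for all }x\in\{0,1\}^p,\ y\in\mathbb Z .\tag{4.1}$$

The right-hand side of (4.1) depends on $x$ only through $c^Tx$ modulo $q$, although every component is affine over the reals.

### 4.2. Proofs

#### 4.2.1. Proof of Proposition 4.1

The idea is to guess $m$ coordinates of $\theta$ at a time. Either some correct guess divides the dimension of the subspace by $m$, or any $m$ coordinates of $\theta$ nearly satisfy a known linear relation. The following lemma handles the second case.

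**Lemma 4.3.** *For every $T\subset I$ with $|T|=m$, let $n_T\in\mathbb R^T$ satisfy $\|n_T\|_\infty=1$. Let $\eta>0$ and*

$$\mathcal P=\{u\in[-1,1]^I:\ |n_T^Tu_T|\le\eta\text{ for all such }T\}.$$

*There is $T_0\subset I$ with $|T_0|<m$ such that, for all $u,u'\in\mathcal P$,*

$$\|u-u'\|_\infty\le2m\eta+m\|u_{T_0}-u'_{T_0}\|_\infty .$$

Put $\kappa=\zeta/(6m^3)$, $\eta=2m^2\kappa$ and $\mathcal G=\delta\mathbb Z\cap[-1,1]$. Note that $\delta\le\kappa$.

*The tree.* A node consists of a set $I'\subset I$, a degree $d$, a subspace $V\subset E_d(I')$, and values assigned to the coordinates outside $I'$. The root is $(I,L,U)$. Nodes of degree $0$ have no children and no output.

Consider a node with $d\ge1$ and a set $T\subset I'$ with $|T|=m$. Keep only the coordinates indexed by sets that meet $T$ exactly once. This is a projection of $E_d(I')$ onto $\mathbb R^T\otimes E_{d-1}(I'\setminus T)$, and it sends $v_d(\theta_{I'})$ to $\theta_T\otimes v_{d-1}(\theta_{I'\setminus T})$. Let $V_T$ be the image of $V$.

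For $a\in\mathcal G^T$, consider the quadratic form $w\mapsto\operatorname{dist}(a\otimes w,V_T)^2$. Let $V_{T,a}$ be the span of its eigenvectors with eigenvalue at most $\kappa^2$. Then

$$\operatorname{dist}(a\otimes w,V_T)\le\kappa\|w\|_2\quad\text{for }w\in V_{T,a},\tag{4.2}$$

$$\operatorname{dist}(w,V_{T,a})\le\kappa^{-1}\operatorname{dist}(a\otimes w,V_T)\quad\text{for all }w.\tag{4.3}$$

Call $a$ *heavy* for $T$ if $\dim V_{T,a}>(\dim V)/m$. Every pair $(T,a)$ with $a$ not heavy gives a child $(I'\setminus T,d-1,V_{T,a})$, in which the coordinates in $T$ receive the values $a$.

*Heavy points lie near a hyperplane.* We claim that, for each $T$, there is $n_T$ with $\|n_T\|_\infty=1$ and

$$|n_T^Ta|\le m^{3/2}\kappa\quad\text{for every heavy }a.\tag{4.4}$$

This is clear if the heavy points do not span $\mathbb R^T$. Otherwise choose heavy points $a^1,\dots,a^m$ that maximize $|\det A|$, where $A$ has these points as columns. By Cramer's rule, every heavy point is a combination of them with coefficients in $[-1,1]$.

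We have $\sum_i\dim V_{T,a^i}>\dim V_T$. Hence there are $w_i\in V_{T,a^i}$ with $\sum_i\|w_i\|_2^2=1$ such that $z=\sum_ia^i\otimes w_i$ is orthogonal to $V_T$. By (4.2), the least singular value of $A$ is at most

$$\|z\|_2=\operatorname{dist}(z,V_T)\le\kappa\sum_i\|w_i\|_2\le\kappa\sqrt m .$$

So some Euclidean unit vector $n$ satisfies $\|A^Tn\|_1\le m\kappa$. Dividing it by $\|n\|_\infty\ge m^{-1/2}$ proves (4.4). A suitable $n_T$ can be found with $m$ linear programs.

*Output of a node.* Form the polytope $\mathcal P\subset[-1,1]^{I'}$ of Lemma 4.3. For every $T_0\subset I'$ with $|T_0|<m$ and every $a\in\mathcal G^{T_0}$, find a point $u\in\mathcal P$ with $\|u_{T_0}-a\|_\infty\le\delta$, if one exists. Complete it with the assigned values and add it to $\mathcal L$.

A node has at most $(3|I|/\delta)^m$ children, the depth is at most $L$, and all spaces have dimension at most $(|I|+1)^L$. This gives the stated running time.

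*Correctness.* Let $\theta$ be as in the proposition, and choose $\bar\theta\in\mathcal G^I$ with $\|\bar\theta-\theta\|_\infty\le\delta$. Starting at the root, move to a child of the form $(T,\bar\theta_T)$ for as long as one exists. At depth $l$,

$$\operatorname{dist}(v_d(\theta_{I'}),V)\le\delta_l:=(2m/\kappa)^l\delta .$$

Indeed, suppose this holds at depth $l$ and put $w=v_{d-1}(\theta_{I'\setminus T})$. Then $\operatorname{dist}(\bar\theta_T\otimes w,V_T)\le\delta_l+\sqrt m\,\delta\le2m\delta_l$, and (4.3) gives the bound at depth $l+1$.

The path cannot reach depth $L$. There we would have $\dim V\le m^{-L}\dim U<1$, while $\operatorname{dist}(1,V)\le\delta_L=1/2$.

It therefore stops at a node with $d\ge1$ where $\bar\theta_T$ is heavy for every $T$. By (4.4), $|n_T^T\theta_T|\le m^{3/2}\kappa+m\delta\le\eta$, so $\theta_{I'}\in\mathcal P$. Take $T_0$ from Lemma 4.3 and $a=\bar\theta_{T_0}$. The corresponding output exists and lies within $2m\eta+2m\delta\le6m^3\kappa=\zeta$ of $\theta$. ∎

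#### 4.2.2. Proof of Proposition 4.2

We first obtain the last term of (4.1) as a signed mixture whose negative part is small. We then absorb the negative weights in mixtures whose law does not depend on $x$.

Signed configurations with prescribed projections are familiar in discrete tomography [2]. The second step was suggested by the cancellation of multilinear moments in mixtures of product distributions [9].

Let $\mathcal I=\{0,\pm1,\pm3,\dots,\pm(2D-1)\}$, a set with $2D+1$ elements. Put $M=60q$ and $g_i=1+Mi$. Then $B=18MD^2$, $|g_i|\le2MD$ and $g_i\equiv1\pmod q$. Let $J_0=\{-2B,\dots,2B-1\}$.

**Lemma 4.4.** *There are probabilities $h$ and $(h_i)_{i\in\mathcal I}$ on $J_0$, all bounded by $1/B$, and real numbers $a_i$ such that*

$$h(y)=\sum_{i\in\mathcal I}a_i\,h_i(y-g_is)\qquad\text{for all }y\in\mathbb Z,\ s\in\{0,\dots,D\}.\tag{4.5}$$

*Moreover $a_0>0$ and $\sum_{i\ne0}|a_i|\le1/(12q)$. The law $h$ is uniform modulo $q$ and computable in time polynomial in $qD$.*

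**Lemma 4.5.** *Let $w\in\mathbb Z^p$ satisfy $\|w\|_1\le B$. The maps $x\mapsto b+w^Tx$, $b\in J_0$, belong to a family of $6B$ affine maps which, at every $x\in\{0,1\}^p$, take each value of $J$ exactly once.*

For each $i\in\mathcal I$, apply Lemma 4.5 to $w=g_ic$ and call the resulting family $\mathcal F_i$. Put

$$\lambda_i=3q|a_i|+\frac1{4(2D+1)}\quad(i\ne0),\qquad\lambda_0=\frac12-\sum_{i\ne0}\lambda_i\ge\frac1{4(2D+1)} .$$

Give every map of $\mathcal F_i$ the weight $\lambda_i/(6B)$. For $b\in J_0$, give the map $b+g_ic^Tx$ of $\mathcal F_i$ the additional weight $\frac q2a_ih_i(b)\chi(b)$.

The additional weight is non-negative for $i=0$, and at least $-q|a_i|/(2B)$ otherwise. So each of the $K_0$ weights is at least $1/(4K_0)$.

Fix $x$ and put $s=c^Tx$. The first weights contribute $u(y)/2$ at the point $y$. Since $g_i\equiv1\pmod q$, the additional weights contribute

$$\frac q2\sum_ia_ih_i(y-g_is)\,\chi(y-g_is)=\frac q2\,\chi(y-s)\,h(y)$$

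by (4.5). This is (4.1). Summing over $y$ shows that the weights add up to one, because $h$ is uniform modulo $q$. ∎

#### 4.2.3. Proof of Theorem 3.1

Write $\|\cdot\|$ for the norm of $L^2(P)$, and $f_\alpha$ for the coefficient of $x^\alpha$ in a polynomial $f$. The three-point condition enters only through the next lemma. It is a quantitative relative of the Combinatorial Nullstellensatz [1]. Conditional lower bounds are used in a similar way for graphical models in [16].

**Lemma 4.6.** *Assume (2.1). Let $f$ have total degree at most $d$, and let $\alpha\in\{0,1,2\}^p$ satisfy $\sum_j\alpha_j=d$. Then $|f_\alpha|\le\gamma^{-d/2}\|f\|$.*

We also use the standard guarantee for stochastic mirror descent on a simplex.

**Lemma 4.7** (see [20]). *Let $\ell(w,W)$ be convex and differentiable in $w$ on the probability simplex of $\mathbb R^M$. Assume $\mathbb E\|\nabla_w\ell(w,W)\|_\infty^2\le G^2$ for all $w$, and put $\mathcal R(w)=\mathbb E\,\ell(w,W)$. From $n_0$ independent copies of $W$, with $n_0$ gradient evaluations and $O(n_0M)$ other operations, one obtains $\widehat w$ such that*

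$$\mathbb E\,\mathcal R(\widehat w)-\min\mathcal R\le G\sqrt{2\ln M/n_0}.$$

*Parameters.* Put

$$\varepsilon_1=\frac{\varepsilon^2}{600R},\qquad\zeta=\frac{\varepsilon_1}{\Lambda R^2},\qquad m=\lfloor K^{1/L}\rfloor+1,$$

and let $\delta\ge Q^{-CL}$ be as in Proposition 4.1. Let $\varepsilon_2=Q^{-C_1L}$ and $n_0=\lceil Q^{C_2L}\ln(2p)\rceil$. The absolute constant $C_1$ is fixed in Step 2, and $C_2$ is then taken large enough.

We use three disjoint batches of $n_0$ observations, and require $n\ge3n_0/\varepsilon_1$. Put $\theta_k=\mu_k/R$ and $\widetilde Y=Y/R$, so that $|\widetilde Y|\le1+|\xi|$. Call the component $k$ *significant* if $\pi_k\ge\varepsilon_1/K$.

*The polynomial Lasso.* For $d\in\{2,2L\}$ put $B_d=(2d)^d\le Q^{CL}$. Then $\mathbb E(1+|\xi|)^{2d}\le B_d^2$. For $I\subset\{1,\dots,p\}$, let $\mathcal B_d(I)$ be the set of polynomials in $x_I$ of degree at most $d$ whose coefficients have $\ell_1$-norm at most $B_d$. The regression function

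$$F_d(x)=\mathbb E[\widetilde Y^d\,|\,X=x]$$

belongs to $\mathcal B_d(\{1,\dots,p\})$.

The set $\mathcal B_d(I)$ is the convex hull of at most $2(p+1)^d$ functions $\pm B_dx^\beta$. Apply Lemma 4.7 to the loss $(\widetilde Y^d-f(X))^2$, with $G=4B_d^2$. By Markov's inequality, one batch gives $\widehat f\in\mathcal B_d(I)$ such that, with probability at least $1-\varepsilon_1$,

$$\|\widehat f-F_d\|^2\le\min_{f\in\mathcal B_d(I)}\|f-F_d\|^2+\gamma^2\varepsilon_2^2 .\tag{4.6}$$

We use (4.6) twice. Steps 1 to 4 are analyzed on the event where it holds both times.

*Step 1: screening.* On the first batch, compute $\widehat f$ with $d=2$ and all covariates. Let $I$ be the set of $j$ for which the coefficient of $x_j^2$ in $\widehat f$ is at least $2\varepsilon_2$. Since $B_2=16$, we always have $|I|\le8/\varepsilon_2$.

The coefficient of $x_j^2$ in $F_2$ is $\sum_k\pi_k\theta_{kj}^2$. By (4.6) and Lemma 4.6, it is at most $3\varepsilon_2$ for $j\notin I$. As $\|\theta_k\|_1\le1$, this gives

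$$\|\theta_{k,I^c}\|_2^2\le\|\theta_{k,I^c}\|_\infty\le\sqrt{3\varepsilon_2/\pi_k}.\tag{4.7}$$

Let $r=\theta_{Z,I^c}^T(X_{I^c}-\mathbb EX_{I^c})$. By (4.7) and the Cauchy–Schwarz inequality, $\mathbb Er^2\le\Lambda\sqrt{3K\varepsilon_2}$.

*Step 2: the moment matrix.* Let $d=2L$ and $F(x)=\mathbb E[(\widetilde Y-r)^d\,|\,X=x]$. Subtracting $r$ replaces $X_{I^c}$ by its mean. Hence $F\in\mathcal B_d(I)$ and $|\widetilde Y-r|\le1+|\xi|$. Since $r$ and $\xi$ are independent,

$$\|F-F_d\|\le dB_d\,(\mathbb Er^2)^{1/2}.$$

On the second batch, compute a new $\widehat f\in\mathcal B_d(I)$. By (4.6),

$$\|\widehat f-F\|\le2dB_d\,\Lambda^{1/2}(3K\varepsilon_2)^{1/4}+\varepsilon_2 .\tag{4.8}$$

Consider the matrix

$$\Gamma=\sum_k\pi_k\,v_L(\theta_{k,I})\,v_L(\theta_{k,I})^T,$$

which has rank at most $K$. Its entry $(A,A')$ equals $(\alpha!/d!)F_\alpha$ with $\alpha=\mathbf 1_A+\mathbf 1_{A'}$. This multi-index belongs to $\{0,1,2\}^p$, which is why three values suffice. Define $\widehat\Gamma$ from $\widehat f$ by the same formula.

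By Lemma 4.6, each entry of $\widehat\Gamma-\Gamma$ is at most $\gamma^{-L}\|\widehat f-F\|$ in absolute value. A given $\alpha$ arises from at most $d!/\alpha!$ pairs $(A,A')$, so the absolute values of the entries sum to at most $2B_d$. Bounding the operator norm $\Delta$ of $\widehat\Gamma-\Gamma$ by the Frobenius norm and using (4.8), we get

$$\Delta^2\le2B_d\,\gamma^{-L}\|\widehat f-F\|\le Q^{CL}\varepsilon_2^{1/4}.$$

Neither the constant here nor $\delta$ depends on $\varepsilon_2$. We can therefore fix $C_1$ so that

$$\Delta\le\frac{\varepsilon_1\delta^2}{2K}\qquad\text{and}\qquad\sqrt{3K\varepsilon_2/\varepsilon_1}\le\zeta .\tag{4.9}$$

*Step 3: candidate slopes.* Let $U$ be spanned by the $K$ leading eigenvectors of $\widehat\Gamma$, or be the whole space if its dimension is smaller than $K$. By Weyl's inequality, every unit vector $z\perp U$ satisfies $z^T\widehat\Gamma z\le\Delta$, and so $z^T\Gamma z\le2\Delta$. For every significant $k$ it follows that

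$$\operatorname{dist}(v_L(\theta_{k,I}),U)^2\le2\Delta/\pi_k\le\delta^2 .$$

Since $K<m^L$, Proposition 4.1 gives a list that contains, for each such $k$, a point $u$ with $\|u-\theta_{k,I}\|_\infty\le\zeta$.

Soft-threshold every point of the list at level $\zeta$, extend it by zero outside $I$, and discard it if its $\ell_1$-norm exceeds one. The image $\widetilde u$ of the point $u$ above satisfies, for $j\in I$,

$$|\widetilde u_j|\le|\theta_{kj}|,\qquad|\widetilde u_j-\theta_{kj}|\le\min(2\zeta,|\theta_{kj}|).$$

It is therefore kept. By (4.7) and (4.9), $\|\widetilde u-\theta_k\|_2^2\le3\zeta$.

*Step 4: fitting the proportions.* Let $g$ be the density of $\mathcal N(0,16R^2)$. Form a dictionary $\mathcal D$ from $g$ and the conditional densities of $\mathcal N(b+R\widetilde u^Tx,\sigma^2)$, where $\widetilde u$ runs over the list and

$$b\in\varepsilon_1\mathbb Z\cap[-2R,2R],\qquad\sigma\in(1+\varepsilon_1\mathbb Z)\cap[1,2R].$$

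A Gaussian density with mean in $[-3R,3R]$ and standard deviation in $[1,2R]$ is at most $4R\,\mathrm e^{3/8}g\le6Rg$. So $s_0$ and all members of $\mathcal D$ are at most $6Rg$.

For $w$ in the simplex of $\mathbb R^{\mathcal D}$, put

$$s_w=\varepsilon_1g+(1-\varepsilon_1)\sum_{f\in\mathcal D}w_ff .$$

On the third batch, apply Lemma 4.7 to the loss $-\ln s_w(Y|X)$, with $G=6R/\varepsilon_1$. Set $\widehat s=s_{\widehat w}$. Since $\ln|\mathcal D|\le Q^C$, the expected excess risk is at most $\varepsilon_1$.

For a significant $k$, take $\widetilde u$ from Step 3. Choose grid points $\sigma\in[\sigma_k,\sigma_k+\varepsilon_1]$ and $b$ within $\varepsilon_1$ of $b_k+R(\theta_k-\widetilde u)^T\mathbb EX$. The divergence $\mathrm{KL}_P$ from the $k$th component to this member of $\mathcal D$ is at most

$$\varepsilon_1+\tfrac12\big(3\Lambda R^2\zeta+\varepsilon_1^2\big)\le3\varepsilon_1 .$$

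Match the other components, whose total weight is at most $\varepsilon_1$, with $g$. Joint convexity of the divergence and $-\ln(1-\varepsilon_1)\le2\varepsilon_1$ give

$$\min_w\mathrm{KL}_P(s_0,s_w)\le5\varepsilon_1+\varepsilon_1\ln(6R).$$

*Conclusion.* For every sample and every $x$, we have $\mathrm{KL}(s_0(\cdot|x),\widehat s(\cdot|x))\le\ln(6R/\varepsilon_1)$. We use this bound when (4.6) fails, which has probability at most $2\varepsilon_1$. For $\mathrm{KL}_n$ we also use it at the design points of the three batches, whose proportion is at most $\varepsilon_1$. The other design points are independent of $\widehat s$. Both risks are thus at most

$$10\,\varepsilon_1\ln(6R/\varepsilon_1)\le10\sqrt{6R\varepsilon_1}=\varepsilon .$$

Step 1 takes time $Cn_0p^2$. Since $|I|$ and $1/\delta$ are at most $Q^{CL}$, the other steps take time at most $n_0Q^{CmL^2}$. Finally, $m\le2K^{1/L}$. ∎

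#### 4.2.4. Proof of Theorem 3.2

If $y$ is drawn from the mixture (4.1), put $Y=10y+\xi$. An affine map from $\{0,1\}^p$ to $J$ has intercept at most $3B$ in absolute value and slope of $\ell_1$-norm at most $6B$. So the conditional density of $Y$ belongs to $S^+(K)$ whenever $K\ge10^5qD^3$.

Put $\psi(t)=\exp(2\pi\mathrm it/(10q))$. Since $u$ and $h$ are uniform modulo $q$,

$$\mathbb E[\psi(Y)\,|\,X=x]=\frac{\kappa_q}2\,\widehat\chi\,\mathrm e^{2\pi\mathrm i\,c^Tx/q},\qquad\kappa_q=\mathrm e^{-2\pi^2/(10q)^2}\ge0.95 .\tag{4.10}$$

*Part (a).* We use a version of the correlation argument of [4]. For integer vectors $c$ and $x$, write $e_c(x)=(-1)^{c^Tx}$.

**Lemma 4.8.** *Let $0<\tau\le1/2$. Let $(s_c)_{c\in\mathcal C}$ be a finite family of conditional densities, with a common integer-valued design and with expectations denoted by $\mathbb E_c$. Assume the following.*

1. *For $c\ne c'$, $|\mathbb E\,e_c(X)e_{c'}(X)|\le\tau^2/8$.*
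2. *For every query $\varphi$, there are a number $m_\varphi$ and a function $\widetilde\varphi$ with $|\widetilde\varphi|\le1$ such that $|\mathbb E_c\varphi-m_\varphi-\mathbb E\,e_c(X)\widetilde\varphi(X)|\le\tau/2$ for all $c$.*
3. *For some $\kappa\ge0.45$ and all $c$, $\mathbb E_c[\cos(\pi Y/10)\,|\,X]=\kappa\,e_c(X)$.*

*Then an SQ procedure with tolerance $\tau$ that is accurate on this family makes at least $|\mathcal C|\tau^2/16-1$ queries.*

Take $q=2$ and let $\chi$ be the point mass at $0$. The law (4.1) becomes

$$\tfrac12u(y)+\tfrac12h(y)+\tfrac12(-1)^yh(y)\,e_c(x).$$

Condition 2 holds with no error, with $\widetilde\varphi(x)=\frac12\sum_y(-1)^yh(y)\,\mathbb E\varphi(x,10y+\xi)$. Condition 3 follows from (4.10). For $c,c'\in\{0,1\}^p$,

$$|\mathbb E\,e_c(X)e_{c'}(X)|=|1-2\rho|^{\|c-c'\|_1}.$$

By the Varshamov–Gilbert bound, $\{0,1\}^D$ contains at least $\mathrm e^{D/8}$ points at mutual Hamming distance at least $D/4$. Pad them with zeros to form $\mathcal C$. Lemma 4.8 gives the first assertion if $c_\rho$ is small enough and $D$ is large enough.

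If $\rho=1/2$, all the correlations vanish. Taking for $\mathcal C$ all vectors of $\{0,1\}^p$ with exactly $D$ ones gives the second assertion.

*Part (b).* Put $l=\lceil q^2(N+q)/(\rho(1-\rho))\rceil$. For $0<j<q$,

$$|1-\rho+\rho\,\mathrm e^{2\pi\mathrm ij/q}|\le\exp(-8\rho(1-\rho)/q^2).$$

By Fourier inversion, the sum modulo $q$ of $l$ independent Bernoulli variables is within $\mathrm e^{-8N}$ of uniform in total variation. Set $p=Nl$, $D=pq$ and $K=10^5qD^3$.

Transform an LWE pair $(a,r)$ as follows. Replace each $a_j$ by $l$ independent Bernoulli variables conditioned to have sum $a_j$ modulo $q$. This gives $x\in\{0,1\}^p$. Then draw $y$ from

$$\tfrac12u(y)+\tfrac q2h(y)\,\mathbf 1\{y\equiv r \bmod q\}$$

and return $(x,10y+\xi)$. These draws take polynomial time, the first by dynamic programming, and do not use the secret.

Let $c\in\{0,\dots,q-1\}^p$ repeat each coordinate of the secret $l$ times. In the structured case $r\equiv c^Tx+e$, so $y$ has exactly the conditional law (4.1). The $n$ design points are within $nN\mathrm e^{-8N}\le10^{-3}$ of independent Bernoulli vectors in total variation.

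The test transforms $n$ pairs and picks $i\in\{1,\dots,n\}$ uniformly. It replaces $Y_i$ by $10y'+\xi'$, with fresh $y'\sim u$ and $\xi'\sim\mathcal N(0,1)$. It then computes $\widehat s$, draws $Y^*\sim\widehat s(\cdot|X_i)$, and accepts with probability $(1+W)/2$, where

$$W=\operatorname{Re}\big(\psi(Y^*)\,\mathrm e^{-2\pi\mathrm ir_i/q}\big).$$

In the uniform case, $r_i$ is independent of $Y^*$, so $\mathbb EW=0$.

In the structured case, suppose first that the design is exactly Bernoulli. The law (4.1) dominates $u/2$. Given $i$, the law of the modified sample is therefore at most twice that of a true sample. Averaging over $i$ gives

$$\mathbb E\,\mathrm{KL}\big(s_0(\cdot|X_i),\widehat s(\cdot|X_i)\big)\le2/100 .$$

By Pinsker's inequality, $\int\psi(t)\,\widehat s(t|X_i)\,dt$ differs from (4.10) at $x=X_i$ by at most $0.2$ in mean. The error $e_i$ is independent of the modified sample. Hence

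$$\mathbb EW\ge|\widehat\chi|\,\big(0.475\,|\widehat\chi|-0.2\big)\ge0.018 .$$

Returning to the actual design changes $\mathbb EW$ by at most $0.002$. The advantage $\mathbb EW/2$ is thus at least $1/200$. ∎

#### 4.2.5. Proof of Theorem 3.3

Lemma 4.5 is specific to binary covariates. In its place we match a few moments and smooth away the others with a wide comb of intercepts. Moment matching and periodic combs are the devices of [6, 13].

Put $N=\lfloor K^{1/(4L)}\rfloor$ and $W=2\lfloor\sqrt K/2\rfloor$. Only the first $N$ covariates are used.

*Slopes.* For $c\in\{0,1\}^N$, let the coordinates of $\mu$ be independent, with $\mu_j$ binomial $(L,1/2)$ conditioned on $\mu_j\equiv c_j\pmod2$. We have $\sum_i(-1)^i\binom Li\,i^l=0$ for $l<L$, so the moments of $\mu$ of degree less than $L$ do not depend on $c$. By Carathéodory's theorem, some law $G_c$ has these same moments and is carried by at most $(N+1)^{L-1}$ of the possible values of $\mu$.

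*Intercepts.* Let $h$ be the law of a sum of $L$ independent uniform variables on $\{0,\dots,W-1\}$. It is uniform modulo $2$. Draw $b$ from $h$ conditioned to be even, draw $\mu\sim G_c$ independently, and put

$$y=b+\mu^Tx,\qquad Y=10y+\xi .$$

There are at most $LW(N+1)^{L-1}$ components, and $10(|b|+\|\mu\|_1)\le10L(W+N)$. For large $K$ both quantities are at most $K$, so the mixture belongs to $S(K,K)$.

Since $\mu\equiv c\pmod2$, the law of $y$ given $x$ is

$$\big(1+(-1)^ye_c(x)\big)\,h_c(y|x),\qquad\text{where }\ h_c(y|x)=\int h(y-\mu^Tx)\,dG_c(\mu).\tag{4.11}$$

*Dependence of $h_c$ on $c$.* Let $T$ be the shift $(Th)(y)=h(y-1)$. For every integer $t\ge0$,

$$T^t=\sum_{i<L}\binom ti(T-1)^i+(T-1)^L\sum_{s=0}^{t-1}\binom s{L-1}T^{\,t-1-s}.$$

Apply this to $h$ with $t=\mu^Tx+LN\in\{0,\dots,2LN\}$. The mean of the first sum under $G_c$ does not depend on $c$. Since $\|(T-1)^Lh\|_1\le(2/W)^L$, the remainder has $\ell_1$-norm at most $\binom{2LN}L(2/W)^L$. Therefore, for every $x$,

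$$\|h_c(\cdot|x)-h_0(\cdot|x)\|_1\le2(4\mathrm eN/W)^L .$$

For large $K$ this is at most $\tau/4$, with $\tau=K^{-L/5}$.

*Conclusion.* Replacing $h_c$ by $h_0$ in (4.11) proves condition 2 of Lemma 4.8. Condition 3 holds with $\kappa=\kappa_2\ge0.95$.

Let $\mathcal C\subset\{0,1\}^N$ have at least $\mathrm e^{N/8}$ points at mutual distance at least $N/4$. The correlations are at most $\beta^{N/4}$, where $\beta=|2\nu(\{0\})-1|<1$. The assumption on $L$ gives $N\ge(\ln K)^4-1$, whereas $\ln(1/\tau)\le(\ln K)^2$. For large $K$, condition 1 therefore holds, and the number of queries is at least

$$\mathrm e^{N/8}\tau^2/16-1\ge\exp(K^{1/(4L)}/10).\qquad∎$$

#### 4.2.6. Proof of Corollary 3.4

If $\nu$ has at least three support points, apply Theorem 3.1 with $\Lambda=1$ and $L=\lfloor\log_2(2K)\rfloor$.

If $\nu$ has two, it is an affine image of a Bernoulli law. This change of variables multiplies $R$ by at most a constant depending on $\nu$. A quasi-polynomial estimator uses at most $2^N$ observations for large $N$. Theorem 3.2(b), with $q=2$ and $\widehat\chi=1/2$, then gives a quasi-polynomial test for noisy parity, contrary to the assumption. ∎

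## 5. Proofs of the lemmas

### 5.1. Proof of Lemma 4.3

We use the maximal-volume principle [14], and may assume $I\ne\emptyset$. Let $D_r$ be the maximum of $|\det(u^i_{t_j})_{i,j\le r}|$ over $u^1,\dots,u^r\in\mathcal P$ and $t_1,\dots,t_r\in I$, with $D_0=1$.

We first show that $D_m\le m\eta D_{m-1}$. In a non-zero determinant of order $m$, the indices form a set $T$ of size $m$. Pick $t\in T$ with $|n_{T,t}|=1$, and replace column $t$ by the combination of the columns with coefficients $n_T$. The absolute value of the determinant is unchanged, and the new column has entries at most $\eta$ in absolute value. Expanding along that column gives the bound.

Let $r<m$ be the least integer with $D_{r+1}\le m\eta D_r$. Then $D_r>0$. Choose points $u^1,\dots,u^r$ and a set $T_0$ of $r$ indices that attain $D_r$.

Fix $l\in I$. By Cramer's rule and maximality, there are $\lambda_t\in[-1,1]$ such that $u^i_l=\sum_{t\in T_0}\lambda_tu^i_t$ for all $i\le r$. For $u\in\mathcal P$, add the row $u$ and the column $l$ to the matrix. The new determinant has absolute value $D_r\,|u_l-\sum_t\lambda_tu_t|$. Hence

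$$\Big|u_l-\sum_{t\in T_0}\lambda_tu_t\Big|\le D_{r+1}/D_r\le m\eta .$$

Applying this to $u$ and to $u'$ proves the lemma. ∎

### 5.2. Proof of Lemma 4.4

We work with Laurent polynomials in an indeterminate $T$. For a non-zero integer $a$, put

$$U_a=\frac{1-T^a}{a(1-T)} .$$

This is the generating function of the uniform law on $\{0,\dots,a-1\}$ if $a>0$, and on $\{a,\dots,-1\}$ if $a<0$.

Interpolate the polynomial $z^s$ at the $2D+1$ distinct nodes $T^{g_i}$, and evaluate at $z=1$:

$$1=\sum_iT^{g_is}\prod_{j\ne i}\frac{1-T^{g_j}}{T^{g_i}-T^{g_j}}=\sum_ia_i\,T^{g_is}\,T^{-2Dg_i}\prod_{j\ne i}\frac{U_{g_j}}{U_{M(j-i)}},\qquad a_i=\prod_{j\ne i}\frac{g_j}{g_j-g_i}.$$

Multiply both sides by

$$H=U_B\prod_{0<|a|\le4D}U_{Ma}.$$

For fixed $i$, the denominators $U_{M(j-i)}$ are distinct factors of the last product, so they cancel. We obtain $H=\sum_ia_iT^{g_is}H_i$, where each $H_i$ is a monomial times a product of factors $U_a$ that includes $U_B$.

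Thus $H$ and $H_i$ are the generating functions of probabilities $h$ and $h_i$, and (4.5) holds. The factor $U_B$ makes these laws bounded by $1/B$ and, since $q$ divides $B$, uniform modulo $q$. The other factors move the support by at most $(10+4+4)MD^2=B$ in either direction. So all supports lie in $J_0$. The law $h$ is computed by $8D$ convolutions.

It remains to bound the $a_i$. With $t=-1/M$ we have $a_i=\prod_{j\ne i}(t-j)/(i-j)$. In particular,

$$a_0=\prod_{j\in\mathcal I,\ j>0}(1-t^2/j^2)>0 .$$

For $i\ne0$, put $\Omega(z)=\prod_{j\in\mathcal I\setminus\{0\}}(z-j)$. Then

$$a_i=\frac ti\cdot\frac{\Omega(t)}{(t-i)\,\Omega'(i)} .$$

For some $r$ we have $|\Omega'(i)|=2^{2D-1}r!\,(2D-1-r)!\ge2^{2D-1}D!\,(D-1)!$. On the other hand,

$$|\Omega(t)|\le\prod_{j=1}^D(2j-1)^2=(2D-1)\prod_{j=1}^{D-1}(4j^2-1)\le2^{2D-1}D!\,(D-1)! .$$

Hence $|a_i|\le2/(Mi^2)$. The sum of $i^{-2}$ over all odd integers is $\pi^2/4$, so $\sum_{i\ne0}|a_i|\le5/M=1/(12q)$. ∎

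### 5.3. Proof of Lemma 4.5

Start from the constant maps $b\in J_0$ and treat the coordinates in turn. Suppose that the current maps depend only on $x_1,\dots,x_{l-1}$, and that at every $x$ they enumerate a fixed integer interval $A\supset J_0$.

Add $w_lx_l$ to each current map. For each of the $|w_l|$ points $t\in(A+w_l)\setminus A$, add the new map

$$x\mapsto t-\operatorname{sign}(w_l)\,|A|\,x_l .$$

If $x_l=0$, the old maps enumerate $A$ and the new ones enumerate $(A+w_l)\setminus A$. If $x_l=1$, the old maps enumerate $A+w_l$ and the new ones enumerate $A\setminus(A+w_l)$, because $|w_l|\le|A|$. In both cases the family enumerates the interval $A\cup(A+w_l)$.

After the last coordinate, the initial maps have become $b+w^Tx$. The final interval is contained in $J$, since $\|w\|_1\le B$. Add a constant map for each remaining point of $J$. ∎

### 5.4. Proof of Lemma 4.6

Let $P_{j,0},P_{j,1},P_{j,2}$ be the monic orthogonal polynomials of $\nu_j$. For $i\le2$, the polynomial $t^{2-i}P_{j,i}(t)$ is a monic quadratic. Since $|t|\le1$, condition (2.1) gives $\int P_{j,i}^2\,d\nu_j\ge\gamma$.

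Let $T$ be the support of $\alpha$ and put $\nu_T=\bigotimes_{j\in T}\nu_j$. By (2.1), $P\ge\nu_j\otimes P_{-j}$, where $P_{-j}$ is the law of $X_{-j}$. This inequality is preserved when other coordinates are integrated out. By induction, $P\ge\nu_T\otimes P_{-T}$, where $P_{-T}$ is the law of the coordinates outside $T$.

Fix these coordinates and put $\Pi=\prod_{j\in T}P_{j,\alpha_j}(x_j)$. A monomial $x^\beta$ is orthogonal to $\Pi$ under $\nu_T$ unless $\beta_j\ge\alpha_j$ for all $j\in T$. For a monomial of degree at most $d$, this forces $\beta=\alpha$. Hence $\int f\,\Pi\,d\nu_T=f_\alpha\int\Pi^2d\nu_T$, and the Cauchy–Schwarz inequality gives

$$\int f^2\,d\nu_T\ge f_\alpha^2\int\Pi^2\,d\nu_T\ge\gamma^{|T|}f_\alpha^2\ge\gamma^df_\alpha^2 .$$

Integrating with respect to $P_{-T}$ completes the proof. ∎

### 5.5. Proof of Lemma 4.8

Let $|f|\le1$, and suppose that $|\mathbb E\,e_c(X)f(X)|>\tau/2$ for $M$ values of $c$. Add the corresponding functions $e_c$ with suitable signs. The Cauchy–Schwarz inequality and condition 1 give $M^2\tau^2/4\le M+M^2\tau^2/8$, that is,

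$$M\le8/\tau^2 .\tag{5.1}$$

Answer each query $\varphi$ by $m_\varphi$ whenever this is admissible. Suppose that the procedure makes at most $t$ queries. Fix its internal randomness, and consider the run in which every answer is $m_\varphi$. By condition 2 and (5.1), this is the actual run for all but $8t/\tau^2$ values of $c$.

Let $\widehat s$ be its output, and put $f(x)=\int\cos(\pi y/10)\,\widehat s(y|x)\,dy$. If $\mathrm{KL}_P(s_c,\widehat s)\le1/100$, then Pinsker's inequality and condition 3 give

$$\mathbb E\,e_c(X)f(X)\ge0.45-\sqrt{0.02}>\tau/2 .$$

By (5.1), this holds for at most $8/\tau^2$ values of $c$.

The procedure therefore succeeds for at most $8(t+1)/\tau^2$ values of $c$. Averaging over its randomness gives $|\mathcal C|/2\le8(t+1)/\tau^2$. ∎
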